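\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{Asymptotic Optimality of Weighted Computation Trees among\\ Monotone Message Passing Algorithms of Subcubic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convex combination belief propagation converges on every graph, and its min-sum beliefs are limits of min-marginals of weighted computation trees. We prove a converse for pairwise energies with costs in $[0,1]$, $n$ nodes of bounded degree, and $m$ labels, where $m/\log n\to\infty$. Consider any globally convergent algorithm whose iteration consists of $o(nm^3/\log^3(nm))$ nondecreasing binary operations and whose beliefs never exceed the true min-marginals. Every energy with a fixed number of labels can be padded with redundant labels so that the beliefs of the original labels exceed the best weighted computation tree bound by at most $o(n)$. The number of iterations is unrestricted. If the beliefs are concave in the costs, then for each node a single weighting of the computation trees of depth $\lceil 2/\epsilon\rceil$ does as well on all these energies, up to $O(\epsilon n)$ and on average over random duplication of labels. With graphs of treewidth $k$ in place of trees, the first result holds with exponent $k+2$ in place of $3$, and this exponent is sharp. The results concern unnormalized beliefs.
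\end{abstract}

\section{Introduction}

Many inference problems in graphical models reduce to computing the min-marginals of an energy. Dynamic programming solves this problem on a tree with $O(m^2)$ operations per edge, where $m$ is the number of labels. On a graph with cycles the same updates define loopy belief propagation (BP), which may oscillate or have several fixed points.

Grim and Felzenszwalb (2021) introduced \emph{convex combination belief propagation} (CCBP) to remove these difficulties \cite{gf}. Their operator replaces the sum of incoming messages by a discounted average. It preserves order and is a contraction, so it converges on every graph. The price is that the beliefs are min-marginals of a weighted energy. They proved this on trees and pointed out that no bound on the accuracy of the beliefs was known. Felzenszwalb and Svaiter (2019) had obtained related contractions whose fixed points bound the min-marginals from below \cite{fs}.

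These works raise the question of how accurate any algorithm designed on this principle can be. One could add auxiliary messages, connect distant nodes, or replace averages by nonlinear rules. One could also take the discount so close to one that information circulates for exponentially many iterations. It is natural to hope that some such design does better than a weighted tree at a cost per iteration comparable to BP.

We show that none does, in the following sense. Consider pairwise energies with costs in $[0,1]$ on a graph of bounded degree with $n$ nodes, and let $m/\log n\to\infty$. We allow any globally convergent algorithm built from nondecreasing binary operations, provided its beliefs are lower bounds on the min-marginals. Suppose that one iteration uses $o(nm^{k+2}/\log^{k+2}(nm))$ operations, with $k$ fixed. Then every energy with a fixed number of labels has an equivalent form with $m$ labels on which the algorithm gains at most $o(n)$ over dynamic programming on weighted graphs of treewidth $k$ (Theorem~\ref{thm:main}). For $k=1$ these graphs can be taken to be computation trees. Under these assumptions, on a fixed graph, this determines the optimal worst-case accuracy for every cost between $m^{k+1}$ and nearly $m^{k+2}$ (Corollary~\ref{cor:stairs}).

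The weights in this result may depend on the energy. The beliefs of CCBP are concave functions of the costs, and for $k=1$ this property lets us remove the dependence. On average over random duplication of labels, the beliefs of a concave algorithm at a node are dominated, up to $O(\epsilon n)$, by one fixed weighting of computation trees of depth $\lceil2/\epsilon\rceil$ (Theorem~\ref{thm:concave}).

Computation trees are a standard tool in the analysis of BP (see \cite{weiss}). Frey and Koetter (2001) and Jian and Pfister (2014) used weighted computation trees to study attenuated decoding \cite{frey,jian}. Wainwright et al.\ (2005) obtained lower bounds from convex combinations of trees \cite{wjw}. Their method also reparameterizes the costs by subtracting messages, as do its convergent relatives \cite{kolmogorov,voracek}. These algorithms lie outside our class, and Example~\ref{ex:lp} shows that reparameterization can give strictly stronger bounds. Chan et al.\ (2016) proved that Sherali--Adams relaxations are optimal among small linear programs for constraint satisfaction \cite{clrs}. Our theorems are of the same kind, for monotone fixed point computation.

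Lower bounds are known for several models of dynamic programming without feedback. Korhonen (2021) and Komarath et al.\ (2022) related the cost of exact computation to treewidth \cite{korhonen,kpr}, and Jukna and Seiwert (2020) studied approximation \cite{js}. Hertrich and Loho (2024) and Hertrich and Stargalla (2026) allowed multiplication by positive constants \cite{hl,hs}. Cavalar et al.\ (2025) and Rao (2026) proved exponential bounds for monotone Boolean circuits for matching \cite{cavalar,rao}.

Our proof uses the approximation method of Razborov \cite{razborov} and Alon and Boppana \cite{ab}, which Pudl\'ak extended to real operations \cite{pudlak}. The probabilistic closure and its analysis by Janson's inequality follow Rossman (2014) \cite{rossman}. The closest earlier results are the lifting theorems of Garg et al.\ (2020) and their refinements \cite{ggks,lmmpz,supercritical}. They turn locally consistent constraint systems into lower bounds for acyclic monotone real circuits. Applying them to an iterative algorithm requires unrolling it, so they constrain only the product of the cost and the number of iterations. The relation between local consistency and treewidth for hard constraints is also classical (see \cite{dkv}).

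We add three steps to these ideas. We obtain the approximations from Tarski's theorem, so that errors do not accumulate with the number of iterations. We delete nodes at which an approximation fails, which gives the correct dependence on $n$. Finally, a duality argument converts the best weighted bound into a locally consistent system of hard constraints.

Section~\ref{sec:background} reviews CCBP and defines the weighted bounds. Section~\ref{sec:main} introduces monotone algorithms and proves the two theorems. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses the assumptions. Two technical proofs appear in the appendices.

\section{Background}\label{sec:background}

\subsection{Energies and Min-Marginals}

Let $G=(V,E)$ be a graph with $n$ nodes and degrees at most $\Delta$. We call the elements of $F=V\cup E$ \emph{factors} and view each as a set of one or two nodes. Write $[m]=\{1,\ldots,m\}$. An \emph{energy} with $m$ labels is a collection $\theta$ of cost functions $\theta_f:[m]^f\to[0,1]$, one for each factor. Let $\Theta_m$ be the set of these energies. The min-marginals are
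\[
p_j(a;\theta)=\min_{\{x\,:\,x_j=a\}}\ \sum_{f\in F}\theta_f(x_f).
\]

The same problem can be written with more labels. For $\theta\in\Theta_q$, let $\theta^{(N)}$ be the energy with label set $[q]^N$ and costs
\[
\theta^{(N)}_f(y^1,\ldots,y^N)=\frac1N\sum_{t=1}^N\theta_f(y^t),\qquad y^t\in[q]^f.
\]
Given an energy $\vartheta$ with label set $\Sigma$ and maps $\phi_i:[m]\to\Sigma$ for $i\in V$, let $\vartheta\circ\phi\in\Theta_m$ be the energy in which label $a$ at node $i$ behaves as $\phi_i(a)$.

\begin{defn}
Let $\phi_i:[m]\to[q]^N$ for $i\in V$. A label $a$ is a \emph{copy} of $\tau\in[q]$ at node $i$ if $\phi_i(a)=(\tau,\ldots,\tau)$. The energy $\theta^{(N)}\circ\phi$ is an \emph{enlargement} of $\theta$ if every label has a copy at every node.
\end{defn}

Thus an enlargement contains the original labels together with duplicates and mixtures of them.

\subsection{Convex Combination Belief Propagation}

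The min-sum CCBP operator of \cite{gf} is
\[
(S\mu)_{ij}(x_j)=\min_{x_i}\Big\{\theta_i(x_i)+\theta_{ij}(x_i,x_j)+\gamma\sum_{l\sim i,\ l\ne j}w_{li}\,\mu_{li}(x_i)\Big\}.
\]
Here $\gamma\in(0,1)$, and the weights in each sum are nonnegative with total at most one. This operator is a contraction in the maximum norm. Its fixed point gives the beliefs $\theta_j(a)+\sum_{i\sim j}\mu_{ij}(a)$. The sum-product version, written with negative logarithms, replaces $\min(y,z)$ by $-\log(e^{-y}+e^{-z})$.

\subsection{Weighted Computation Trees}

The \emph{computation tree} of depth $R$ at a node $v$ consists of the non-backtracking walks of length at most $R$ that start at $v$. Each walk is adjacent to its extensions by one step and represents the node at which it ends. After $R$ iterations from zero messages, the min-sum CCBP beliefs are min-marginals on this tree, with each cost scaled by a product of weights and a power of $\gamma$. The next definition allows arbitrary scaling factors and larger treewidth.

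\begin{defn}
A \emph{$k$-unfolding} $T$ at $j$ consists of a finite graph $H$ of treewidth at most $k$, a homomorphism $\pi:H\to G$, a root $o$ with $\pi(o)=j$, and a weight $\lambda_e\ge0$ for each factor $e$ of $H$. Its min-marginal is
\[
B_T(a;\theta)=\min_{\{y\,:\,y_o=a\}}\ \sum_e\lambda_e\,\theta_{\pi(e)}(y_e),
\]
where $y$ ranges over labellings of $H$. The \emph{load} of $f\in F$ is $\sum_{\pi(e)=f}\lambda_e$, and $T$ is \emph{admissible} if all loads are at most one. Let $L^k_j(a;\theta)$ be the supremum of $B_T(a;\theta)$ over admissible $k$-unfoldings at $j$.
\end{defn}

Throughout the paper $k\ge1$. Pulling back a labelling of $G$ shows that $0\le L^k_j\le p_j$. For fixed $T$, dynamic programming computes all values $B_T(a;\theta)$ with $O(m^{k+1})$ additions, minima and multiplications by nonnegative constants.

Enlargements change none of these quantities. If $\theta'$ enlarges $\theta$ and $a$ is a copy of $\tau$ at $j$, then
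\begin{equation}\label{eq:invariance}
p_j(a;\theta')=p_j(\tau;\theta),\qquad B_T(a;\theta')=B_T(\tau;\theta).
\end{equation}
Indeed, the cost of a labelling for $\theta'$ is the average cost of $N$ labellings for $\theta$, and every labelling for $\theta$ can be reproduced with copies.

When $k=1$ there is a canonical choice of $H$. Let $\mathcal T^R$ be the disjoint union of the $n$ computation trees of depth $R$, rooted at the root of the tree at $j$. We write $B_\lambda$ for its min-marginal with weights $\lambda$.

\begin{lemma}\label{lem:depth}
For every $R\ge1$, we have $L^1_j(a;\theta)\le\max_\lambda B_\lambda(a;\theta)+|E|/R$, where the maximum is over admissible weights on $\mathcal T^R$.
\end{lemma}
\begin{proof}
Take an admissible $1$-unfolding, and choose a root in each component that does not contain $o$. Divide its edges into $R$ classes according to their depth modulo $R$. Their total weight is at most $|E|$, so deleting the lightest class decreases the min-marginal by at most $|E|/R$.

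Each remaining component has height less than $R$. If its top node represents $v$, map it to the computation tree at $v$ by projecting paths from the top to $G$ and erasing backtracks. Add the weights of factors with the same image. This does not change the loads. Every labelling of $\mathcal T^R$ pulls back to a labelling with the same cost and root label, so the min-marginal does not decrease.
\end{proof}

\section{Monotone Message Passing}\label{sec:main}

We first define the class of algorithms. Then we associate a locally consistent constraint system with the bound $L^k_j$, and show that a small algorithm cannot distinguish this system from one with a global solution.

\subsection{Message Passing Operator}

\begin{defn}\label{def:alg}
Fix $G$ and $m$. A \emph{monotone algorithm} of size $s$ is a straight-line program whose inputs are the entries of $\theta\in\Theta_m$ and of a real vector $\mu$ of messages. Each of its $s$ operations applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two inputs or earlier results. Designated operations give the new messages $S_\theta\mu$ and the beliefs. We require that for each $\theta\in\Theta_m$ the iterates of $S_\theta$ converge to a fixed point $\mu(\theta)$ that does not depend on the initialization. The beliefs at this fixed point are denoted by $b_j(a;\theta)$.

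The algorithm is \emph{sound} if $b_j(a;\theta)\le p_j(a;\theta)$ for all $j$, $a$ and $\theta\in\Theta_m$. It is \emph{concave} if every belief is a concave function of $\theta$.
\end{defn}

The size is the cost of one iteration. The program need not follow the edges of $G$, its operations need not be continuous, and its convergence may be arbitrarily slow. It may also have no messages. Soundness can be obtained from any uniform additive guarantee: if $|b_j-p_j|\le u$ on $\Theta_m$, then $b_j-u$ is sound and has error at most $2u$.

\begin{exmp}
Both versions of CCBP are monotone algorithms of size $O(nm+|E|m(m+\Delta))$. They are concave, because their operations are concave and nondecreasing and concavity passes to limits. If a labelling $x$ has total cost $\mathcal E$, the fixed point equation gives $\mu_{ij}(x_j)\le\mathcal E/(1-\gamma)$ for all $i,j$. Hence the beliefs become sound after division by $1+\Delta/(1-\gamma)$. Other sound algorithms include variable elimination and the maximum of finitely many admissible bounds $B_T$.
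\end{exmp}

We refer to the inputs and operations together as \emph{gates}. Let $v_g(\theta)$ be the value of gate $g$ at the fixed point. Iterating from a common initialization shows that $v_g$ is nondecreasing in $\theta$. An operation $g$ applies a function $\Phi_g$ to gates $g'$ and $g''$.

\begin{lemma}\label{lem:compare}
Let $z_g$ be a number for each gate, such that each message input has the same number as the operation that updates it. Suppose that $z_g\ge v_g(\theta)$ at the cost inputs and $z_g\ge\Phi_g(z_{g'},z_{g''})$ at the operations. Then $z_g\ge v_g(\theta)$ at every gate. The same holds with all inequalities reversed.
\end{lemma}
\begin{proof}
Let $\mu$ be the vector of numbers at the message inputs. By induction along the program, $z_g$ is at least the value of $g$ on the input $(\theta,\mu)$. In particular $\mu\ge S_\theta\mu$. The iterates from $\mu$ therefore decrease, so $\mu\ge\mu(\theta)$. The claim follows by monotonicity, and the reversed case is symmetric.
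\end{proof}

\subsection{Consistent Families}

We begin with a dual description of $L^k_j$. It assigns a budget to each factor and provides local distributions that respect these budgets.

\begin{lemma}\label{lem:dual}
Let $\theta\in\Theta_q$, $j\in V$ and $\tau\in[q]$. There are numbers $c_f\ge0$ with $\sum_fc_f=L^k_j(\tau;\theta)$, and sets $\mathcal D_U$ of distributions on $[q]^U$ for $|U|\le k+1$, with the following properties.
\begin{enumerate}
\item The point mass at $\tau$ belongs to $\mathcal D_{\{j\}}$.
\item If $U\subseteq U'$ and $|U'|\le k+1$, then $\mathcal D_U$ is the set of marginals on $U$ of members of $\mathcal D_{U'}$.
\item If $f\in F$ and $\nu\in\mathcal D_f$, then $\mathbb E_\nu\theta_f\le c_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\omega\in[0,\infty)^F$, let $\Lambda(\omega)$ be the supremum of $B_T(\tau;\theta)$ over $k$-unfoldings at $j$ with loads at most $\omega$. This function is finite, nonnegative and positively homogeneous. Gluing two unfoldings at their roots shows that it is superadditive, and hence concave. Let $c$ be a supergradient at the interior point $\mathbf 1$. Homogeneity gives
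\[
\langle c,\mathbf 1\rangle=\Lambda(\mathbf 1)=L^k_j(\tau;\theta),\qquad \Lambda(\omega)\le\langle c,\omega\rangle,
\]
and $\Lambda\ge0$ gives $c\ge0$.

Let $\pi:H\to G$ be a homomorphism from a graph of treewidth at most $k$. Call a random labelling $y$ of $H$ \emph{cheap} if $\mathbb E\,\theta_{\pi(e)}(y_e)\le c_{\pi(e)}$ for every factor $e$ of $H$. If $\pi(o)=j$, then for all $\lambda\ge0$,
\[
\min_{\{y\,:\,y_o=\tau\}}\sum_e\lambda_e\big(\theta_{\pi(e)}(y_e)-c_{\pi(e)}\big)\le0.
\]
The minimax theorem gives a cheap labelling with $y_o=\tau$.

A \emph{test} at $U$ is such a pair $(H,\pi)$ together with a set $X$ of nodes that $\pi$ maps bijectively to $U$ and that lies in one bag of a tree decomposition of width at most $k$. We identify $X$ with $U$. Let $\mathcal D_U$ consist of the distributions that occur, in every test at $U$, as the marginal on $X$ of a cheap labelling. We have just proved the first property. The third follows by using the subgraph of $G$ induced by $f$ as a test.

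Now let $U\subseteq U'$. A test at $U$ becomes a test at $U'$ after adding isolated nodes for $U'\setminus U$ and one new bag. Thus marginals of members of $\mathcal D_{U'}$ belong to $\mathcal D_U$.

Conversely, fix $\nu\in\mathcal D_U$. For each test at $U'$, consider the marginals on $U'$ of cheap labellings whose marginal on $U$ is $\nu$. This set is compact. It is nonempty because a test at $U'$ is also a test at $U$. Finitely many tests at $U'$ can be glued along their distinguished sets to form another test, and a cheap labelling of the result is cheap on each part. The compact sets therefore have the finite intersection property. A point in their intersection belongs to $\mathcal D_{U'}$ and extends $\nu$.
\end{proof}

Next we replace distributions by labels of $\theta^{(N)}$. A \emph{pattern} is a labelling of a subset of $V$, viewed as a set of pairs of a node and a label.

\begin{defn}
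A nonempty family $\mathcal W$ of patterns with at most $k+1$ nodes is \emph{consistent} if it is closed under taking subsets, and each member with at most $k$ nodes can be extended within $\mathcal W$ to any further node. It is \emph{$c$-bounded} for an energy $\vartheta$ if $\vartheta_f(y)\le c_f$ whenever $y\in\mathcal W$ has domain $f\in F$.
\end{defn}

\begin{prop}\label{prop:round}
Let $q\ge2$, $\epsilon\in(0,1)$ and $N=\lceil4q^{3k+2}/\epsilon\rceil$. For all $\theta\in\Theta_q$, $j\in V$ and $\tau\in[q]$, there are $c\in[0,1]^F$ with
\[
\sum_fc_f\le L^k_j(\tau;\theta)+\epsilon|F|
\]
and a consistent family that is $c$-bounded for $\theta^{(N)}$ and contains $\{(j,(\tau,\ldots,\tau))\}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:round}. The point is to round the distributions so that errors do not grow under repeated restriction and extension.
\end{proof}

\subsection{Approximation of the Fixed Point}\label{sec:approx}

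In this subsection we fix a sound monotone algorithm of size $s$ with $m$ labels. We also fix an energy $\vartheta$ with a label set $\Sigma$ of size $Q$, a vector $c\in[0,1]^F$, and a consistent family $\mathcal W$ that is $c$-bounded for $\vartheta$. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:param}
\eta=\frac{\delta}{s(2nm)^{k+1}},\qquad r=(2Q)^{k+2}\log\frac1\eta .
\end{equation}

We compare two kinds of input. The first is $\vartheta\circ\phi$, where the values $\phi_i(a)\in\Sigma$ are independent and uniform. The second is the \emph{planted energy} of a pattern $x$ over $[m]$ of any size,
\[
\theta^x_f(z)=\begin{cases}c_f&\text{if }z\subseteq x,\\ 1&\text{otherwise.}\end{cases}
\]
When $x$ labels almost all nodes, soundness forces small beliefs on $\theta^x$. We will transfer this conclusion to $\vartheta\circ\phi$.

Let $\mathcal P$ be the set of patterns over $[m]$ with at most $k+1$ nodes, so $|\mathcal P|\le(2nm)^{k+1}$. Let $\mathcal A\subseteq\mathcal P$ be the random family of patterns that $\phi$ maps into $\mathcal W$. It contains the empty pattern and is closed under taking subsets.

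\begin{defn}
An \emph{approximator} with values in a compact interval $I$ is a function $\alpha:\mathcal P\to I$ that is nonincreasing under inclusion. We write
\[
\alpha[\mathcal A]=\min_{A\in\mathcal A}\alpha(A),\qquad \alpha[x]=\min_{A\in\mathcal P,\ A\subseteq x}\alpha(A).
\]
The approximator is \emph{closed} if for all $K\in\mathcal P$ and $t\in I$,
\begin{equation}\label{eq:closed}
\mathbb P\big(K\in\mathcal A\text{ and }\alpha[\mathcal A]>t\big)\le\eta\quad\Longrightarrow\quad\alpha(K)\le t.
\end{equation}
A \emph{minterm} is a pattern $A\in\mathcal P$ with $\alpha(A)<\alpha(K)$ for all $K\subsetneq A$. The approximator is \emph{sparse} if every pattern $J$ is contained in at most $r^{\ell-|J|}$ minterms of size $\ell$, for each $\ell\ge|J|$.
\end{defn}

The minimum that defines $\alpha[x]$ is attained at a minterm, as one sees by taking a smallest minimizer.

\begin{lemma}\label{lem:closure}
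For every approximator $\beta$ there is a largest closed approximator $\bar\beta\le\beta$. The map $\beta\mapsto\bar\beta$ preserves order, and $\bar\beta[\mathcal A]=\beta[\mathcal A]$ with probability at least $1-\delta/s$.
\end{lemma}
\begin{proof}
The constant $\min I$ is closed. A pointwise supremum of closed approximators is closed, because the hypothesis of \eqref{eq:closed} for the supremum implies the same hypothesis for each of them. This proves the first two claims.

For the last claim, start with $\alpha=\beta$. As long as $\alpha$ is not closed, choose a pair $(K,t)$ that violates \eqref{eq:closed} with $t$ as small as possible. A smallest value exists because $\mathcal P$ is finite and the probability is right-continuous in $t$. Replace $\alpha(A)$ by $\min(\alpha(A),t)$ for all $A\supseteq K$. This changes $\alpha[\mathcal A]$ only when $K\in\mathcal A$ and $\alpha[\mathcal A]>t$, an event of probability at most $\eta$.

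For $t'<t$, the update does not affect whether any value of $\alpha$ exceeds $t'$. Hence the chosen thresholds never decrease, and no $K$ is chosen twice. After at most $|\mathcal P|$ steps we reach a closed $\alpha$ with $\alpha\le\bar\beta\le\beta$. The probability that $\alpha[\mathcal A]\ne\beta[\mathcal A]$ is at most $|\mathcal P|\eta\le\delta/s$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Every closed approximator is sparse.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

We can now run the algorithm on approximators in place of numbers. Taking a fixed point of this process lets us charge each operation for its error only once.

\begin{prop}\label{prop:lift}
Suppose that $m\ge8r$, and let $j\in V$. There are numbers $\xi_a\ge0$, independent of $\phi$, with
\[
\frac1m\sum_{a=1}^m\xi_a\le2(\Delta+1)\,s\Big(\frac{4r}{m}\Big)^{k+2},
\]
such that with probability at least $1-\delta$,
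\[
b_j(a;\vartheta\circ\phi)\le\sum_fc_f+\xi_a\qquad\text{for all $a$ with }\{(j,a)\}\in\mathcal A.
\]
\end{prop}
\begin{proof}
\emph{The approximators.} Give gate $g$ the interval $I_g=[v_g(\mathbf 0),v_g(\mathbf 1)]$, where $\mathbf 0$ and $\mathbf 1$ are the constant energies. Then $\Phi_g$ maps $I_{g'}\times I_{g''}$ into $I_g$, and each message input has the same interval as the operation that updates it.

To the cost input $\theta_f(z)$ assign the approximator $A\mapsto\theta^A_f(z)$. Given any approximators for the message inputs, define them for the operations in order by
\[
\beta_g(A)=\Phi_g\big(\alpha_{g'}(A),\alpha_{g''}(A)\big),\qquad\alpha_g=\bar\beta_g .
\]
Reading off the updated messages defines an order-preserving map from the complete lattice of message approximators to itself. By Tarski's theorem such a map has a fixed point \cite{tarski}. Fix one, together with the resulting $\alpha_g$. The approximators of operations and messages are closed, and hence sparse. Those of cost inputs are also sparse, since they have at most one minterm of each size.

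\emph{The random energy.} Consider the cost input indexed by $(f,z)$. If $z\in\mathcal A$, then $\alpha_g[\mathcal A]=c_f$, and otherwise $\alpha_g[\mathcal A]=1$. In both cases $\alpha_g[\mathcal A]\ge(\vartheta\circ\phi)_f(z)$. By Lemma~\ref{lem:closure}, with probability at least $1-\delta$ every operation satisfies
\[
\alpha_g[\mathcal A]=\beta_g[\mathcal A]\ge\Phi_g\big(\alpha_{g'}[\mathcal A],\alpha_{g''}[\mathcal A]\big).
\]
On this event Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:random}
v_g(\vartheta\circ\phi)\le\alpha_g[\mathcal A]\qquad\text{for all }g.
\end{equation}

\emph{The planted energy.} Call a pattern \emph{bad} if it has more than $k+1$ nodes and equals $A'\cup A''$, where $A'$ and $A''$ are minterms of $\alpha_{g'}$ and $\alpha_{g''}$ for some operation $g$. Let $x$ be a pattern that contains no bad pattern. At a cost input, $\alpha_g[x]$ is the corresponding entry of $\theta^x$. At an operation, choose minterms $A',A''\subseteq x$ that attain $\alpha_{g'}[x]$ and $\alpha_{g''}[x]$. Their union lies in $\mathcal P$, so
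\[
\alpha_g[x]\le\beta_g(A'\cup A'')\le\Phi_g\big(\alpha_{g'}[x],\alpha_{g''}[x]\big).
\]
Lemma~\ref{lem:compare} now gives
\begin{equation}\label{eq:planted}
\alpha_g[x]\le v_g(\theta^x)\qquad\text{for all }g.
\end{equation}

\emph{Counting bad patterns.} One operation produces at most $(k+2)2^{k+1}r^\ell$ bad patterns of size $\ell$. To see this, choose the size $\ell'$ of $A'$, then $A'$ in at most $r^{\ell'}$ ways, then $A'\cap A''$ in at most $2^{k+1}$ ways, and finally $A''$ in at most $r^{\ell-\ell'}$ ways. Let $x\in[m]^V$ be uniform, and let $Y(x)$ be the number of bad patterns it contains. Then
\[
\mathbb EY\le s(k+2)2^{k+1}\sum_{\ell\ge k+2}(r/m)^\ell\le s(4r/m)^{k+2}.
\]
The numbers $\xi_a=2(\Delta+1)\,\mathbb E[Y\mid x_j=a]$ thus have the stated average.

\emph{The beliefs.} Fix $a$, and let $g$ be the operation that gives $b_j(a)$. Condition on $x_j=a$. By sparsity, the expected number of minterms of $\alpha_g$ that are contained in $x$ but not in $\{(j,a)\}$ is at most $2\sum_{\ell\ge1}(r/m)^\ell<1/2$. Hence there is an $x$ with $x_j=a$ that contains no such minterm and has $Y(x)\le2\,\mathbb E[Y\mid x_j=a]$.

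From each bad pattern in $x$, delete one node other than $j$. The remaining pattern $x'$ satisfies \eqref{eq:planted}, and $\alpha_g[x']=\alpha_g(\{(j,a)\})$. Each deleted node lies in at most $\Delta+1$ factors, so the full labelling $x$ has cost at most $\sum_fc_f+\xi_a$ under $\theta^{x'}$. Whenever \eqref{eq:random} holds and $\{(j,a)\}\in\mathcal A$, we conclude that
\[
b_j(a;\vartheta\circ\phi)\le\alpha_g[\mathcal A]\le\alpha_g(\{(j,a)\})=\alpha_g[x']\le b_j(a;\theta^{x'})\le\sum_fc_f+\xi_a,
\]
where the last step uses soundness.
\end{proof}

\subsection{Characterization of Beliefs}

From now on we write $\kappa=\log(2nms)$. The two propositions combine as follows.

\begin{lemma}\label{lem:combine}
For all $k\ge1$, $q\ge2$ and $\epsilon\in(0,1)$ there are $N$ and $C$ with the following property. Take any graph, a sound monotone algorithm of size $s$ with $m\ge C\kappa$ labels, and $\theta\in\Theta_q$, $j\in V$, $\tau\in[q]$. Let the values $\phi_i(a)\in[q]^N$ be independent and uniform. There are numbers $\xi_a\ge0$ with average at most $C(\Delta+1)s(\kappa/m)^{k+2}$ such that, except with probability $\delta=\epsilon/(4nq^{N+1})$, every copy $a$ of $\tau$ at $j$ satisfies
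\[
b_j(a;\theta^{(N)}\circ\phi)\le L^k_j(\tau;\theta)+\epsilon|F|+\xi_a .
\]
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:lift} to $\vartheta=\theta^{(N)}$ and the family from Proposition~\ref{prop:round}. Here $Q=q^N$, so $r/\kappa$ in \eqref{eq:param} is bounded in terms of $k$, $q$ and $\epsilon$.
\end{proof}

\subsubsection{General Algorithms}

\begin{thm}\label{thm:main}
For all $k\ge1$, $q\ge2$ and $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for every graph and every sound monotone algorithm of size $s$ with $m\ge C\kappa$ labels. Every $\theta\in\Theta_q$ has an enlargement $\theta'\in\Theta_m$ in which, for each node $j$ and label $\tau$, some copy $a$ of $\tau$ at $j$ satisfies
\[
b_j(a;\theta')\le L^k_j(\tau;\theta)+\epsilon|F|+C(\Delta+1)\,s\Big(\frac\kappa m\Big)^{k+2}.
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:combine} to all $nq$ pairs $(j,\tau)$ with the same $\phi$. Its conclusions hold simultaneously with probability at least $3/4$. For each pair, at least $m/2$ labels have $\xi_a$ at most twice the average. The probability that none of them is a copy of $\tau$ at $j$ is at most $\exp(-m/(2q^N))$, which is below $1/(4nq)$ when $C$ is large enough. Hence some $\phi$ satisfies all the requirements. Take $\theta'=\theta^{(N)}\circ\phi$.
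\end{proof}

On a fixed graph the theorem has a matching upper bound. For a nonempty set $\mathcal C\subseteq\Theta_q$, define the \emph{error} of an algorithm as the supremum of $p_j(a;\theta')-b_j(a;\theta')$ over enlargements $\theta'\in\Theta_m$ of members of $\mathcal C$, nodes $j$, and labels $a$ that are copies at $j$. Let $\operatorname{err}(m,s)$ be the infimum of this error over sound monotone algorithms of size at most $s$.

\begin{cor}\label{cor:stairs}
Fix $G$, $k\ge1$, $q\ge2$ and $\mathcal C$. If $s(m)/m^{k+1}\to\infty$ and $s(m)=o\big((m/\log m)^{k+2}\big)$, then
\[
\lim_{m\to\infty}\operatorname{err}(m,s(m))=\sup_{\theta\in\mathcal C}\ \max_{j,\tau}\ \big\{p_j(\tau;\theta)-L^k_j(\tau;\theta)\big\}.
\]
\end{cor}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:main} and \eqref{eq:invariance}, by letting $m\to\infty$ and then $\epsilon\to0$.

For the upper bound, take a finite $\epsilon$-net of $\Theta_q$ in the maximum norm. For each point of the net and each $(j,\tau)$, choose an admissible $k$-unfolding whose min-marginal is within $\epsilon$ of $L^k_j$. Let $b_j$ be the maximum of $B_T$ over the chosen unfoldings at $j$. This algorithm is sound and has size $O(m^{k+1})$. All these functions, and $L^k_j$, are $|F|$-Lipschitz in the energy. By \eqref{eq:invariance}, the error exceeds the stated limit by at most $(2|F|+1)\epsilon$.
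\end{proof}

\subsubsection{Concave Algorithms}

For a concave algorithm it suffices to duplicate labels, and the weights can be chosen before the energy. Let $\psi_i:[m]\to[q]$ be independent uniform maps, and let $a\in[m]$ be uniform and independent of them. For $\theta\in\Theta_q$, define the average belief
\[
\bar b_j(\tau;\theta)=\mathbb E\big[\,b_j(a;\theta\circ\psi)\mid\psi_j(a)=\tau\,\big].
\]

\begin{thm}\label{thm:concave}
For all $\Delta$, $q\ge2$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Take a graph with degrees at most $\Delta$ and a sound, concave, monotone algorithm of size $s$ with $m\ge C\kappa$ labels. Let $R=\lceil2/\epsilon\rceil$. For every node $j$ there are admissible weights $\lambda$ on $\mathcal T^R$ such that
\[
\bar b_j(\tau;\theta)\le B_\lambda(\tau;\theta)+\epsilon|F|+Cs\Big(\frac\kappa m\Big)^3
\qquad\text{for all }\theta\in\Theta_q\text{ and }\tau\in[q].
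\]
\end{thm}
\begin{proof}
Permuting the labels at $j$ affects $\bar b_j$ and $B_\lambda$ in the same way. It is therefore enough to find weights for one value of $\tau$, which we drop from the notation. Put $\rho=\epsilon/12$, and let $\Gamma$ be the polytope of admissible weights.

\emph{A list of energies.} Let $\theta^1,\ldots,\theta^M\in\Theta_q$, where $M$ will depend only on $\Delta$ and $\epsilon$. Define an energy with label set $[q]^M$ by
\[
\hat\theta_f(y^1,\ldots,y^M)=\frac1M\sum_l\theta^l_f(y^l).
\]
Minimization separates over the coordinates. Hence $B_\lambda(\hat\theta)=\frac1M\sum_lB_\lambda(\theta^l)$ at the label $(\tau,\ldots,\tau)$.

Apply Lemma~\ref{lem:combine} to $\hat\theta$ and this label, with $k=1$ and accuracy $\rho$. Fix $a$ and condition on its being a copy of the label at $j$. The conditional probability that the conclusion of the lemma fails is at most $\rho$, and in that case the belief is still at most $|F|$ by soundness.

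The energy $\hat\theta^{(N)}\circ\phi$ is the average of $MN$ energies of the form $\theta^l\circ\psi$, with $N$ terms for each $l$. Under our conditioning, each $\psi$ is uniform subject to $\psi_j(a)=\tau$. By concavity, the average of the beliefs for these energies is at most the belief for their average. Taking expectations, averaging over $a$ and using Lemma~\ref{lem:depth} gives
\begin{equation}\label{eq:list}
\frac1M\sum_l\bar b_j(\theta^l)\le\max_{\lambda\in\Gamma}\frac1M\sum_lB_\lambda(\theta^l)+\zeta,
\qquad\zeta=\Big(2\rho+\frac1R\Big)|F|+Cs\Big(\frac\kappa m\Big)^3.
\end{equation}

\emph{A distribution of energies.} Let $P$ be a finitely supported distribution on $\Theta_q$, and draw the list independently from $P$. The function $B_\lambda$ is a sum of $n$ terms, one for each tree of $\mathcal T^R$. Each tree has at most $D=2(\Delta+1)^R$ factors, whose weights lie in $[0,1]$. Its term takes values in $[0,D]$ and is $1$-Lipschitz in these weights for the $\ell_1$ norm.

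Cover the possible weights of one tree by a $\rho$-net in this norm, of size at most $D'=D'(D,\rho)$. At each point of the net, the expected absolute difference between the sample mean and the true mean of the term is at most $D/\sqrt M$. The expected supremum of this difference over all weights is thus at most $2\rho+D'D/\sqrt M$. Choose $M$ so that this is at most $3\rho$. Summing over the trees and taking expectations in \eqref{eq:list} yields
\begin{equation}\label{eq:dist}
\mathbb E_P\,\bar b_j(\theta)\le\max_{\lambda\in\Gamma}\mathbb E_PB_\lambda(\theta)+\zeta+3\rho|F|.
\end{equation}

\emph{All energies.} Let $\mathcal N\subseteq\Theta_q$ be the finite set of energies whose entries are multiples of $1/\lceil1/\rho\rceil$. For $P$ supported on $\mathcal N$, the function $\mathbb E_P[B_\lambda(\theta)-\bar b_j(\theta)]$ is linear in $P$, and concave and continuous in $\lambda$. By \eqref{eq:dist} and the minimax theorem, one $\lambda\in\Gamma$ satisfies $\bar b_j\le B_\lambda+\zeta+3\rho|F|$ on all of $\mathcal N$.

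Rounding an arbitrary $\theta$ up to $\mathcal N$ does not decrease $\bar b_j$ and increases $B_\lambda$ by at most $\rho|F|$. The theorem follows because $6\rho+1/R\le\epsilon$.
\end{proof}

When $\psi_j(a)=\tau$ we always have $B_\lambda(a;\theta\circ\psi)\ge B_\lambda(\tau;\theta)$. Thus Theorem~\ref{thm:concave} compares two algorithms on the same random inputs. For fixed $\Delta$ and $\epsilon$, the second one computes the beliefs at $j$ in a single pass of $O(nm^2)$ operations.

\section{Examples}\label{sec:examples}

In each example the unary costs are zero. The first shows that the dependence on the size in Theorem~\ref{thm:main} is sharp up to logarithmic factors.

\begin{exmp}\label{ex:sharp}
Let $G$ be a disjoint union of complete graphs on $k+2$ nodes. Take $q=k+1$, and let an edge cost one when its labels agree and zero otherwise. Every min-marginal equals $n/(k+2)$. A graph of treewidth $k$ can be colored with $k+1$ colors, so $L^k_j=0$. On the other hand, exhaustive search in each component gives an exact monotone algorithm of size $O_k(nm^{k+2})$.
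\end{exmp}

The next example determines the best accuracy that any subcubic monotone variant of CCBP can guarantee for arbitrary costs on a fixed graph.

\begin{exmp}
Fix a connected graph with at least one edge, and let $h=|E|-n+1$. Use the label set $\{0,1\}^E$. Let the edge $e$ cost zero if its two labels differ exactly in coordinate $e$, and one otherwise. The edges of cost zero cannot contain a cycle, so $p_j\ge h$. Every forest mapping to $G$ has a labelling of cost zero with any given root label, so $L^1_j=0$.

Suppose that a monotone algorithm of size $o((m/\log m)^3)$ satisfies $|b_j-p_j|\le u$ on $\Theta_m$. Applying Theorem~\ref{thm:main} to $b_j-u$ gives $u\ge h/2-o(1)$. The value $h/2$ is attained by deleting the edges outside a spanning tree and adding $h/2$ to the resulting min-marginals.
\end{exmp}

The last example shows that the limitation persists on energies for which the standard linear programming relaxation \cite{wjw} is tight.

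\begin{exmp}\label{ex:lp}
Let $G$ be the complete graph on $2k+2$ nodes. A label of a node claims $k+1$ of its $2k+1$ edges. An edge costs one if both endpoints claim it, and zero otherwise. The cost of an edge is at least its number of claims minus one. Summing these inequalities bounds the energy below by $k+1$. This is a bound by reparameterization, so it holds for the linear programming relaxation, and it passes to enlargements by averaging. It is attained by claiming a perfect matching twice and the other edges according to an Eulerian orientation. By symmetry, every min-marginal equals $k+1$.

The nodes of a graph of treewidth at most $k$ can be ordered, starting from any root, so that each has at most $k$ earlier neighbors. In an unfolding, each node can then avoid claiming the edges to these neighbors. Hence $L^k_j=0$. Every sound monotone algorithm of size $o((m/\log m)^{k+2})$ therefore has a belief of at most $o(1)$ on some enlargement, where the relaxation gives the exact value $k+1$.
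\end{exmp}

\section{Discussion}\label{sec:discussion}

The weighted energies in the analysis of CCBP reflect a general property of monotone computation. Among sound monotone algorithms with subcubic cost per iteration, and in the sense of Theorems~\ref{thm:main} and~\ref{thm:concave}, weighted computation trees already give the best bounds. On a fixed graph, feedback does not improve the limiting worst-case accuracy, and this accuracy changes only when the exponent of $m$ passes an integer.

There are three limits to these conclusions. First, the tree weights may depend on the whole path from the root. We do not claim that the product weights of CCBP are optimal. Second, the comparison uses energies with redundant labels and requires soundness on all of $\Theta_m$. It does not cover algorithms specialized to a small label set or to one family of pairwise costs, such as the Potts model. Third, the results concern the values of the beliefs. They do not cover differences of beliefs, or labellings decoded from them.

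The third restriction would be difficult to remove. A program made of additions, subtractions, scalings and minima can represent each value as a difference of two monotone values, with constant overhead, because
\[
\min(u-v,\,u'-v')=\min(u+v',\,u'+v)-(v+v').
\]
A corresponding theorem for arbitrary differences of outputs would therefore be a lower bound for all such programs. A more approachable question is whether there is a similar description of the best monotone bounds on the partition function.

\appendix

\section{Rounding Local Distributions}\label{app:round}

In this appendix we prove Proposition~\ref{prop:round}. We measure rounding errors in coordinates that are preserved by restriction. When a node is added, the old errors are absorbed by its last label, which these coordinates do not record.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Take $c$ and $\mathcal D_U$ from Lemma~\ref{lem:dual}, and put $\rho=\epsilon/4$. Let $\mathcal D'_U$ consist of the mixtures of a member of $\mathcal D_U$, with weight $1-\rho$, and the uniform distribution, with weight $\rho$. These sets still have the second property of Lemma~\ref{lem:dual}. Their members give each labelling probability at least $\rho q^{-k-1}$.

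A pattern $y$ over $[q]^N$ with domain $U$ is a list $y^1,\ldots,y^N\in[q]^U$. We say that $y$ \emph{tracks} $\nu\in\mathcal D'_U$ if
\begin{equation}\label{eq:track}
\big|\#\{t:y^t_Z=z\}-N\nu_Z(z)\big|\le q^k\qquad\text{for all }Z\subseteq U\text{ and }z\in[q-1]^Z,
\end{equation}
where $\nu_Z$ is the marginal on $Z$. Let $\mathcal W_0$ be the family of patterns that track some distribution. It contains the empty pattern and is closed under taking subsets.

The indicator of the label $q$ is one minus the indicators of the other $q-1$ labels. Thus the indicator of any $z\in[q]^U$ is a signed sum of at most $q^{|U|}$ of the indicators in \eqref{eq:track}. It follows that
\begin{equation}\label{eq:counts}
\big|\#\{t:y^t=z\}-N\nu(z)\big|\le q^{|U|+k}\qquad\text{for all }z\in[q]^U.
\end{equation}

Suppose that $y$ tracks $\nu$, that $|U|\le k$, and that $i\notin U$. Let $\nu'\in\mathcal D'_{U\cup\{i\}}$ be any extension of $\nu$. For each $z\in[q]^U$, consider the indices $t$ with $y^t=z$. Give node $i$ the label $a$ in $\lfloor N\nu'(z,a)\rfloor$ of them for each $a<q$, and give it the label $q$ in the rest. There are enough indices by \eqref{eq:counts}, because
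\[
N\nu'(z,q)\ge N\rho q^{-k-1}\ge q^{2k}.
\]
The conditions \eqref{eq:track} with $i\notin Z$ are unchanged. When $i\in Z$, the discrepancy is a sum of at most $q^k$ rounding errors, each less than one in absolute value. The extended pattern therefore tracks $\nu'$, and $\mathcal W_0$ is consistent.

For $|U|\le2$, inequality \eqref{eq:counts} shows that the empirical distribution of $y$ is within $q^{k+4}/N\le\rho$ of $\nu$ in the $\ell_1$ norm. Hence $\theta^{(N)}_f(y)\le c_f+2\rho$ whenever $y\in\mathcal W_0$ has domain $f$. Moreover, extending the empty pattern with the mixture that comes from the point mass at $\tau$ gives a member of $\mathcal W_0$ with domain $\{j\}$. All but at most $2\rho N$ of its coordinates equal $\tau$.

Finally, let $\mathcal W$ consist of the patterns obtained from members of $\mathcal W_0$ by changing at most $2\rho N$ coordinates of the label at $j$, if $j$ is in the domain. This family is consistent, since we can restrict or extend the original pattern and keep the same changes. It contains $\{(j,(\tau,\ldots,\tau))\}$, and its costs are at most $\min(1,c_f+4\rho)$. These are the required budgets.
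\end{proof}

\section{Minterms of Closed Approximators}\label{app:sparse}

In this appendix we prove Lemma~\ref{lem:sparse}, using the notation of Section~\ref{sec:approx}. We need Janson's inequality in the following form \cite[Theorem 2.14]{jlr}. Let $W$ be a random set that contains each element independently, and let $X$ count the members of a nonempty family $\mathcal G$ of nonempty sets that are contained in $W$. Then
\[
\mathbb P(X=0)\le\exp\Big(-\frac{(\mathbb EX)^2}{2D}\Big),\qquad
D=\sum_{\substack{A,B\in\mathcal G\\ A\cap B\ne\emptyset}}\mathbb P(A\cup B\subseteq W),
\]
where the sum is over ordered pairs and includes $A=B$.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Suppose that a closed approximator $\alpha$ violates sparsity for minterms of size $\ell$. Let $\mathcal M_K$ be the set of these minterms that contain $K$. Choose a maximal pattern $K$ with $|\mathcal M_K|>r^{\ell-|K|}$. Then $d=\ell-|K|\ge1$, and maximality gives
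\begin{equation}\label{eq:spread}
|\mathcal M_{K\cup Z}|\le r^{-|Z|}\,|\mathcal M_K|
\end{equation}
for every nonempty set $Z$ of pairs disjoint from $K$.

Condition on any values of $\phi$ on $K$ for which $K\in\mathcal A$. Call $A\in\mathcal M_K$ \emph{good} for $\sigma\in\Sigma^V$ if the image of $K$, extended by $\sigma$ to the nodes of $A\setminus K$, belongs to $\mathcal W$. Since $\mathcal W$ is consistent, each $A$ is good for at least a fraction $Q^{-k-1}$ of all $\sigma$. We can therefore fix $\sigma$ so that the family $\mathcal G=\{A\setminus K:A\text{ is good}\}$ has at least $Q^{-k-1}|\mathcal M_K|$ members.

Let $W$ be the set of pairs $(i,a)$ with $i$ outside the domain of $K$ and $\phi_i(a)=\sigma_i$. It contains each such pair independently with probability $1/Q$. If it contains a member of $\mathcal G$, then $\mathcal A$ contains a member of $\mathcal M_K$. We have $\mathbb EX=|\mathcal G|Q^{-d}$. Grouping pairs by their intersection $Z$ and using \eqref{eq:spread} and $r\ge Q$ gives
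\[
D\le\sum_{A\in\mathcal G}\ \sum_{\emptyset\ne Z\subseteq A}Q^{k+1}|\mathcal G|\,r^{-|Z|}\,Q^{|Z|-2d}
\le(\mathbb EX)^2\,\frac{2^{k+1}Q^{k+2}}{r}.
\]
Janson's inequality bounds the conditional probability that $\mathcal A$ misses $\mathcal M_K$ by $\exp(-r/(2Q)^{k+2})=\eta$.

Let $A_0$ maximize $\alpha$ over $\mathcal M_K$. If $\mathcal A$ meets $\mathcal M_K$, then $\alpha[\mathcal A]\le\alpha(A_0)$. Hence
\[
\mathbb P\big(K\in\mathcal A\text{ and }\alpha[\mathcal A]>\alpha(A_0)\big)\le\eta.
\]
Since $\alpha$ is closed, $\alpha(K)\le\alpha(A_0)$. This is impossible, because $A_0$ is a minterm and $K\subsetneq A_0$.
\end{proof}

\end{document}
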